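\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\Tr}{Tr}
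\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Qubits, uploads and approximation rates of quantum neural networks]{Optimal approximation rates of quantum neural networks for periodic functions in terms of qubits and data uploads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum neural network (QNN) has two basic resources: the number $q$ of its qubits and the number $L$ of gates that upload a coordinate of the input. We determine how the two together govern the uniform approximation of periodic functions of $d\ge2$ variables. For H\"older smoothness $s>0$, the optimal error is of order
\[
L^{-s}+(4^qL\log L)^{-s/d}
\]
for every $L\ge 2$ and every $q$ above a constant. The upper bound follows from a Jackson inequality which has the same right-hand side as that of Neufeld, Schmocker and Tran and holds along the whole optimal trade-off between $q$ and $L$. In particular, the error $N^{-s}$ is reached with $\mathcal O(N)$ uploads on $\frac{d-1}{2}\log_2N-\frac12\log_2\log N+\mathcal O(1)$ qubits. This halves the width of the best earlier construction with $\mathcal O(N)$ uploads that we know of, and it is optimal up to the additive constant. The same network has $\mathcal O(N^d/\log N)$ gates and parameters. For $s>d/2$, its output needs only a constant rescaling.
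\end{abstract}

\maketitle

\section{Introduction}

A quantum neural network (QNN) is a quantum circuit in which trainable gates alternate with gates that upload the input. Its output is a trigonometric polynomial in the input \cite{schuld21}, so periodic functions are its natural targets. Universality requires very little space. One qubit represents every bounded univariate trigonometric polynomial \cite{yu22}, and one qubit also approximates continuous multivariate functions if the number of uploads is not restricted \cite{perez25}.

Quantitative results ask for the size of a network that reaches an error $\epsilon>0$. In \cite{yu24}, the authors obtain such bounds for Lipschitz and H\"older functions. In \cite{tang26}, periodic Sobolev functions are approximated in $L^2$ with a number of parameters proportional to the number of retained Fourier modes. The number of parameters needed for uniform approximation of H\"older balls is the subject of \cite[Section~10.30.2]{senge26}, and lower bounds on the number of gates are derived from the pseudo-dimension in \cite{zhao24}.

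Our starting point is the work of Neufeld, Schmocker and Tran \cite{nst25}, who combine Jackson's inequality with a linear combination of unitaries. Let $f$ be a periodic function of $d$ variables with smoothness $s$, and put $N:=\epsilon^{-1/s}$. Their Theorem~3.4 reaches the error $\epsilon$ with $d\log_2N+\mathcal O(1)$ qubits and $\mathcal O(N^{d+1})$ parameters, after the output is multiplied by a factor of order $N^d$. Since then, the query complexity of multivariate polynomials has been studied in \cite{jing26,low26,wang26}. The result closest to ours is \cite[Theorem~3]{jing26}, due to Jing, Wang, Yu and Zhang. Applied to a Jackson polynomial, it uses $\mathcal O(N)$ uploads, which is the optimal order, together with $(d-1)\log_2N+\mathcal O(1)$ qubits and $\mathcal O(N^d)$ parameters.

In this paper, we determine up to an additive constant how many qubits are needed for a given number of uploads. For $d\ge2$, the optimal error with $q\ge q_0$ qubits and $L$ uploads is of order $L^{-s}+(4^qL\log L)^{-s/d}$, and an analogous formula holds for anisotropic smoothness. Each additional qubit therefore saves a factor of about four in uploads, until the Jackson barrier $L\asymp N$ is met. At the barrier, $\frac{d-1}2\log_2N-\frac12\log_2\log N+\mathcal O(1)$ qubits are necessary and sufficient.

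The lower bound is a counting argument of a known kind, and the work lies in the upper bound. An optimal network has $\mathcal O(N^d/\log N)$ parameters, so it cannot store the coefficients of the Jackson polynomial one by one. We arrange the coefficients in square matrices, and we show that products of $k$ unitary matrices, interleaved with fixed random ones, carry of the order of $\log k$ usable bits per matrix entry. This gives the optimal rate in mean square. A sequence of corrections in Kashin subspaces then gives the same rate in the supremum norm.

\subsection{Notation}

We write $[n]:=\{0,\dots,n-1\}$, $\ii$ for the imaginary unit, and $\mathbf e_j$ for the $j$-th unit vector of $\mathbb R^d$. For a matrix $A$, the adjoint, the operator norm and the Frobenius norm are $A^\dagger$, $\|A\|$ and $\|A\|_F$. On $D\times D$ matrices, $\tr:=D^{-1}\Tr$, and $\mathcal U(D)$ is the unitary group. For a periodic matrix-valued function $F$, we let $\|F\|_\infty$ be the supremum of $\|F(\cdot)\|$ and $\|F\|_2^2$ the mean of $\|F(\cdot)\|_F^2$. The \emph{spectrum} of a trigonometric polynomial is the set of its frequencies.

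Let $C_{2\pi}(\mathbb R^d)$ consist of the real continuous functions that are $2\pi$-periodic in each variable. We use the partial moduli of continuity $\omega_j(g,t):=\sup_{|u|\le t}\|g(\cdot+u\mathbf e_j)-g\|_\infty$, which are bounded by the global modulus used in \cite{nst25}. For $\bN\in\mathbb N^d$, we set
\[
\fn:=\prod_{j=1}^dN_j,\qquad N_*:=\max_jN_j .
\]

\subsection{Outline}

Section~\ref{secQNN} describes the networks, and Section~\ref{secMain} states the two theorems and compares them with earlier work. Their proofs occupy Sections~\ref{secProof1} and~\ref{secProof2}.

\section{Construction of quantum neural networks}\label{secQNN}

\subsection{Multi-qubit QNN}

Let $R_Z(x):=\operatorname{diag}(e^{-\ii x/2},e^{\ii x/2})$. An \emph{upload} is a gate $R_Z(x_j)\otimes I$ acting on the first qubit. We denote by $\cQ(q,L)$ the set of QNNs
\begin{equation}\label{eqQNN}
U(\bx)=V_{L'}\,(R_Z(x_{j_{L'}})\otimes I)\,V_{L'-1}\cdots V_1\,(R_Z(x_{j_1})\otimes I)\,V_0,
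\end{equation}
where $0\le L'\le L$, $j_1,\dots,j_{L'}\in\{1,\dots,d\}$, and the trainable gates $V_0,\dots,V_{L'}\in\mathcal U(2^q)$ do not depend on $\bx$. All ancilla qubits are counted in $q$, and the input is not preprocessed. As in \cite{nst25}, the output is the amplitude
\[
f_U(\bx):=\langle0|U(\bx)|0\rangle .
\]
Each $V_l$ can be written with $\mathcal O(4^q)$ rotations and CNOT gates \cite{shende06}. Hence a network in $\cQ(q,L)$ has $\mathcal O(4^qL)$ elementary gates and parameters.

The circuits of \cite{nst25} are of the form \eqref{eqQNN}. Each of their branches applies $R_Z(x_j)$ an even number of times to one fixed qubit. After padding with $R_Z(x_j)XR_Z(x_j)X=I$, where $X$ is the Pauli gate, all branches share the same uploads.

\subsection{Programs}

It is convenient to work in spaces of arbitrary dimension. A \emph{signal gate} is a matrix $e^{\ii x_jH}$, where $H$ is Hermitian with eigenvalues in $\{-1,0,1\}$. A \emph{program} of dimension $D$ and length $T$ is a product $V(\bx)$ of constant matrices in $\mathcal U(D)$ and at most $T$ signal gates. Then $V^\dagger$ and $V\oplus I$ are programs of the same length. We write $[V]$ for an upper left block of $V$, whose format will be clear from the context.

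\begin{lemma}\label{lemCompile}
If $V$ is a program of dimension at most $2^{q-1}$ and length $T$, then its upper left entry equals $f_U$ for some $U\in\cQ(q,2T)$.
\end{lemma}

\begin{proof}
Run $V\oplus I$ on the last $q-1$ qubits, with the first qubit in the state $|0\rangle$. Consider a signal gate $e^{\ii x_jH}$, and let $E_+,E_0,E_-$ be the eigenspaces of $H$. Flip the first qubit on $E_+$, upload $x_j$, flip it on $E_0$, upload $x_j$, and flip it on $E_+\oplus E_0$. The first qubit returns to $|0\rangle$, and the three eigenspaces acquire the phases $e^{\ii x_j}$, $1$ and $e^{-\ii x_j}$.
\end{proof}

The next lemma is the matrix version of quantum signal processing (see \cite{lu24}). We include its short proof.

\begin{lemma}\label{lemUni}
Let $F$ be a trigonometric polynomial of degree at most $T$ in one variable $x_j$, whose values are matrices with at most $D$ rows and columns. If $\|F\|_\infty\le1$, then $F=[V]$ for a program $V$ of dimension $2D$ and length $3T$.
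\end{lemma}

\begin{proof}
Pad $F$ with zeros to the format $D\times D$, and put $z:=e^{\ii x_j}$. By the matrix Fej\'er--Riesz theorem \cite{rosenblum68}, the positive semidefinite trigonometric polynomial $I-F^\dagger F$ equals $B^\dagger B$ for a $D\times D$ matrix polynomial $B(z)$ of degree at most $2T$. Thus $P:=\binom{z^TF}{B}$ is a polynomial in $z$ of degree at most $2T$ whose values on the circle are isometries.

If such a polynomial $P=\sum_{r=0}^tP_rz^r$ has degree $t\ge1$, then $P^\dagger P=I$ gives $P_0^\dagger P_t=0$. Let $\Pi$ be the orthogonal projection onto the range of $P_t$. Then $e^{-\ii x_j\Pi}P=(I-\Pi)P+z^{-1}\Pi P$ is a polynomial of the same kind and of smaller degree. By induction, $P$ is a product of at most $2T$ signal gates and a constant isometry. Complete this isometry to a unitary matrix, and use $T$ more signal gates to multiply by $z^{-T}$.
\end{proof}

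\section{Main results}\label{secMain}

Theorem~\ref{thmJackson} is a Jackson inequality for individual functions. Theorem~\ref{thmSharp} shows that its conditions on the network are sharp.

\subsection{Approximation rates for multivariate functions}

\begin{theorem}\label{thmJackson}
For $d\ge2$, $\mathbf K\in\mathbb N_0^d$ and $\beta,\vartheta\in(0,1)$, there is a constant $C>0$ with the following property. Let $f\in C_{2\pi}(\mathbb R^d)$ have continuous partial derivatives $\partial_j^{K_j}f$, $j=1,\dots,d$. Let $\bN\in\mathbb N^d$ satisfy $\min_jN_j\ge\fn^\beta$, and let $q,L\in\mathbb N$ satisfy
\begin{equation}\label{eqBudget}
q\ge C,\qquad L\ge CN_*,\qquad 4^qL\log L\ge C\fn .
\end{equation}
Then there are $U\in\cQ(q,L)$ and $0\le c\le C\fn^{1/2+\vartheta}\|f\|_\infty$ such that
\begin{equation}\label{eqJackson}
\|f-c\,f_U\|_\infty\le C\sum_{j=1}^d\frac{\omega_j\big(\partial_j^{K_j}f,\frac1{N_j}\big)}{N_j^{K_j}} .
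\end{equation}
If in addition $4^qL\ge C\fn$, the assumption $\min_jN_j\ge\fn^\beta$ is not needed.
\end{theorem}

\subsection{Optimal rates for H\"older classes}

Let $\bs\in(0,\infty)^d$, and write $s_j=K_j+\alpha_j$ with $K_j\in\mathbb N_0$ and $\alpha_j\in(0,1]$. Let $\mathcal H^\bs$ be the set of $f\in C_{2\pi}(\mathbb R^d)$ with continuous derivatives $\partial_j^{K_j}f$ such that $\|f\|_\infty\le1$ and $\omega_j(\partial_j^{K_j}f,t)\le t^{\alpha_j}$ for all $j$ and $t>0$. We put
\[
s_*:=\min_js_j,\qquad \sigma:=\sum_{j=1}^d\frac1{s_j},\qquad
E_\bs(q,L):=\sup_{f\in\mathcal H^\bs}\ \inf_{U\in\cQ(q,L),\,c\in\mathbb R}\|f-c\,f_U\|_\infty .
\]
If all $s_j$ equal $s$, then $s_*=s$ and $\sigma=d/s$.

\begin{theorem}\label{thmSharp}
Let $d\ge2$ and $\bs\in(0,\infty)^d$.
\begin{enumerate}
\item There are constants $C$ and $q_0$, depending only on $\bs$, such that for all $q\ge q_0$ and $L\ge2$,
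\[
C^{-1}\Big(L^{-s_*}+(4^qL\log L)^{-1/\sigma}\Big)\le E_\bs(q,L)\le C\Big(L^{-s_*}+(4^qL\log L)^{-1/\sigma}\Big).
\]
The lower bound holds for all $q\ge1$.
\item If $\sigma<2$, the upper bound remains true when $c$ is any fixed number larger than $1$. The constants then also depend on $c$.
\end{enumerate}
\end{theorem}

\begin{remark}[\textbf{Complexity analysis}]
Let $\epsilon>0$ be small. With fewer than $C^{-1}\epsilon^{-1/s_*}$ uploads, the error $\epsilon$ cannot be reached on $\mathcal H^\bs$ with any number of qubits. With $L\ge C\epsilon^{-1/s_*}$ uploads, the least sufficient number of qubits is
\[
q=\frac12\log_2\Big(1+\frac{\epsilon^{-\sigma}}{L\log L}\Big)+\mathcal O(1).
\]
For every such $L$ up to $\epsilon^{-\sigma}/\log(1/\epsilon)$, the network with this number of qubits has $\mathcal O(\epsilon^{-\sigma}/\log(1/\epsilon))$ elementary gates and parameters.
\end{remark}

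\begin{remark}[\textbf{Comparison with previous works}]
The right-hand side of \eqref{eqJackson} is that of \cite[Theorem~3.4]{nst25}, up to the constant and the use of partial moduli. For smoothness $s$ in every variable and $N:=\epsilon^{-1/s}$, the following three networks reach the error $\epsilon$ with $\mathcal O(N)$ uploads. Qubits are given up to an additive constant, and the other entries up to a constant factor.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & qubits & parameters & factor $c$ for $s>d/2$\\
\midrule
\cite[Theorem~3.4]{nst25} & $d\log_2N$ & $N^{d+1}$ & $N^d$\\
\cite[Theorem~3]{jing26} & $(d-1)\log_2N$ & $N^d$ & $1$\\
Theorem~\ref{thmSharp} & $\frac{d-1}2\log_2N-\frac12\log_2\log N$ & $N^d/\log N$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The range $s>d/2$ contains the range $s\ge d+1$ emphasized in \cite{nst25}. For $d=1$, the rate $L^{-s}$ of \cite[Theorem~3.1]{nst25} is already optimal, by the first part of the proof of Proposition~\ref{propLower}.
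\end{remark}

\begin{remark}[\textbf{Limitations}]
The constants, including $q_0$, are not optimized. The proofs show that suitable parameters exist and do not give an efficient way to compute them. For $\sigma\ge2$, we do not determine the least factor $c$ that is compatible with the optimal rate.
\end{remark}

\section{Proof of Theorem~\ref{thmJackson}}\label{secProof1}

We fix $\theta\in(0,\beta/100]$ and $R\in\mathbb N$, to be chosen at the end. Let $k$ be the power of two in $(\fn^\theta/2,\fn^\theta]$, and put
\[
\delta:=k^{-R},\qquad b:=k^9,\qquad \ell_1:=k^{17},\qquad \ell_2:=k^8 .
\]
Note that $k\ell_1=b^2$, $k\ell_2=b$ and $b\ell_2=\ell_1$. Constants $C$ may depend on $d,\beta,\theta,R$ and the smoothness indices, and we assume that $\fn$ exceeds a constant of this kind. In contrast, $k^{\mathcal O(1)}$ always denotes a power of $k$ with an \emph{absolute} exponent. The assumption $\min_jN_j\ge\fn^\beta$ is first used in Proposition~\ref{propSup}.

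\subsection{Trigonometric polynomials and Jackson inequality}

A trigonometric polynomial has \emph{degree less than $\bN$} if its degree in $x_j$ is less than $N_j$ for each $j$. Let $\cT_\bN$ be a best uniform approximation of $f$ of degree less than $\bN$, and let $\Omega(\bN)$ be the sum in \eqref{eqJackson}.

\begin{proposition}[Jackson inequality, {\cite[Section~5.3]{timan63}}]\label{propJackson}
There is a constant $C_{\mathbf K}$, independent of $f$, such that $\|f-\cT_\bN\|_\infty\le C_{\mathbf K}\,\Omega(\bN)$ for all $\bN\in\mathbb N^d$.
\end{proposition}

Below, $M_1,\dots,M_d$ are powers of two with $M_j\le4N_j$. We put $m:=\prod_jM_j$ and let $\cP$ be the space of scalar trigonometric polynomials with spectrum in $\prod_j[M_j]$. The vectors $2^t\mathbf e_j$ with $1\le 2^t<M_j$ are called \emph{bits}. Each frequency in $\prod_j[M_j]$ is the sum of a unique set of bits.

\subsection{Sums and products of programs}

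Let $F$ be a matrix-valued function on a set $\mathcal X\subseteq\mathbb R^d$, where $\mathcal X=\mathbb R^d$ unless stated otherwise. For real $D\ge1$, we write
\[
F\in\cR(D,T,\Lambda)
\]
if there are a program $V$ of dimension at most $CD$ and length at most $CT$, and a \emph{scale} $\lambda\in[0,C\Lambda]$, such that $\|F-\lambda[V]\|\le C\Lambda\delta$ on $\mathcal X$. This is an order notation. In each rule below, the constant in the conclusion depends on a common bound for the constants in the hypotheses, but not on the number of terms. The rules will be nested only to an absolutely bounded depth.

Rule (ii) is the linear combination of unitaries \cite{childs12}. Rule (iii) avoids its index register by a product formula, an idea also used in \cite{zhang26}.

\begin{lemma}\label{lemRules}
The following hold on every set $\mathcal X$, for matrices of compatible formats.
\begin{enumerate}
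\item If $F_t\in\cR(D,T_t,\Lambda_t)$ for $t=1,2$, then $F_1F_2\in\cR(D,T_1+T_2,\Lambda_1\Lambda_2)$.
\item If $F_t\in\cR(D_t,T,\Lambda_t)$ for $t=1,\dots,r$, then $\sum_tF_t\in\cR(\sum_tD_t,T,\sum_t\Lambda_t)$. The scales add exactly, and no new error is introduced.
\item If $F_t\in\cR(D,T_t,\Lambda_t)$ and $\bn_t\in\mathbb Z^d$ for $t=1,\dots,r$, and $\bn_0:=0$, then
\[
\sum_te^{\ii\bn_t^\top\bx}F_t\in\cR\Big(D,\ \sum_t\big(T_t+\|\bn_t-\bn_{t-1}\|_1\big),\ k\sum_t\Lambda_t\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_t[V_t]$ approximate $F_t$. In (i) and (iii), pad the programs to a common dimension. In (ii) and (iii), put $\lambda:=\sum_t\lambda_t$ and $p_t:=\lambda_t/\lambda$; the case $\lambda=0$ is trivial.

(i) Let $\Pi$ project onto the coordinates that index the columns of $F_1$. Then $[V_1][V_2]$ is an upper left block of the program
\[
(V_1\oplus I)\begin{pmatrix}\Pi&I-\Pi\\I-\Pi&\Pi\end{pmatrix}(V_2\oplus I).
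\]

(ii) Insert signal gates with $H=0$, so that all programs have the same length and read $x_1,\dots,x_d$ in cyclic order. This multiplies the maximal length by at most $d$, and $\bigoplus_tV_t$ is now a program. Compressing it with the isometries $\xi\mapsto\bigoplus_t\sqrt{p_t}\,(\xi,0)$ gives $\sum_tp_t[V_t]$. Complete these isometries to unitary matrices.

(iii) Put $Z_t:=(e^{\ii\bn_t^\top\bx}V_t)\oplus I$ and $A:=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$. For real $\tau$, let
\[
W(\tau):=\prod_{t=1}^rZ_te^{\tau p_tA}Z_t^\dagger .
\]
The product $Z_{t-1}^\dagger Z_t$ involves only the frequency $\bn_t-\bn_{t-1}$, and $\|\bn_r\|_1\le\sum_t\|\bn_t-\bn_{t-1}\|_1$. Hence $W(\tau)$ is a program of the required dimension and length. The upper right quadrant of $W'(0)$ is $\sum_tp_te^{\ii\bn_t^\top\bx}V_t$. By the Leibniz rule and $\sum_tp_t=1$, all $\tau$-derivatives of $W$ have norm at most $1$.

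Choose $a_0,\dots,a_R\in\mathbb R$ such that $P'(0)=\sum_ua_uP(u)$ for all polynomials $P$ of degree at most $R$. Taylor's formula gives
\[
\Big\|W'(0)-k\sum_{u=0}^Ra_uW(u/k)\Big\|\le Ck^{-R}=C\delta .
\]
Apply (ii) to these $R+1$ terms, exchange the two block columns, and multiply by $\lambda$.
\end{proof}

The trade-off between dimension and length is expressed by the abbreviation
\[
\cS(D,S,\Lambda):=\cR\big(D,\ N_*+S/D^2,\ \Lambda\big).
\]
The next lemma adds several functions without paying the term $N_*$ for each of them.

\begin{lemma}\label{lemAllocate}
Let $D\ge1$, $S_1,\dots,S_r>0$ and $S:=(\sum_t\sqrt{S_t})^2+r^3N_*$. There are $D_1,\dots,D_r\ge1$, depending only on $D$ and the $S_t$, such that
\[
g_t\in\cS(D_t,S_t,\Lambda_t)\text{ for all }t\qquad\text{implies}\qquad\sum_tg_t\in\cS\Big(D,S,k\sum_t\Lambda_t\Big).
\]
\end{lemma}

\begin{proof}
If $D\ge r$, take $D_t:=\max\{1,D\sqrt{S_t}/\sum_u\sqrt{S_u}\}$. Then $\sum_tD_t\le2D$ and $S_t/D_t^2\le S/D^2$, so Lemma~\ref{lemRules}(ii) applies. If $D<r$, take $D_t:=D$ and use Lemma~\ref{lemRules}(iii), noting that $rN_*\le r^3N_*/D^2$.
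\end{proof}

These rules already give the trade-off without its logarithm. We arrange the coefficients in a rectangular table, as in Lupanov's synthesis of Boolean circuits \cite{lupanov58}.

\begin{lemma}\label{lemLinear}
For all $g\in\cP$ and $D\ge1$, we have $g\in\cS(D,m,k\sqrt m\,\|g\|_2)$.
\end{lemma}

\begin{proof}
We may assume that $D$ is a power of two. Remove bits one at a time, always taking the largest remaining bit of some variable. The first $\log_2D$ of them are \emph{row bits} and the next $\log_2D$ are \emph{column bits}; we stop earlier if no bit is left. Let $A$, $A'$ and $\cB$ be the sets of subset sums of the row bits, the column bits and the remaining bits. Then
\[
g(\bx)=u(\bx)\Big(\sum_{\bn\in\cB}e^{\ii\bn^\top\bx}G_\bn\Big)v(\bx),
\]
where $u:=(e^{\ii\mathbf a^\top\bx})_{\mathbf a\in A}$ is a row, $v:=(e^{\ii\mathbf a^\top\bx})_{\mathbf a\in A'}$ is a column, and $\sum_\bn\|G_\bn\|_F^2=\|g\|_2^2$.

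The diagonal matrix with the entries of $u$ is a program of length $\sum_jM_j$. Hence $u\in\cR(D,N_*,|A|^{1/2})$, and likewise $v\in\cR(D,N_*,|A'|^{1/2})$. The set $\cB$ is a box with a corner at the origin and $\max\{1,m/D^2\}$ points, so it can be enumerated from the origin by unit steps. By Lemmas~\ref{lemUni} and~\ref{lemRules}(iii), the middle factor lies in $\cR(D,|\cB|,k|\cB|^{1/2}\|g\|_2)$. Multiply the three factors and use $|A||A'||\cB|=m$.
\end{proof}

\subsection{Compression of matrix arrays}

This subsection provides the logarithm. Here $D\ge2$ is even, $k$ exceeds an absolute constant, and $c_1,c_2,\dots$ are positive absolute constants. We use three standard facts.
\begin{enumerate}[label=(\alph*)]
\item An $n\times n$ matrix $Z$ of independent standard normal entries satisfies $\mathbb E\|Z\|\le2\sqrt n$ \cite[Section~7.3]{vershynin18}.
\item (Sudakov's inequality, \cite[Section~7.4]{vershynin18}.) If $X_1,\dots,X_n$ are centered and jointly Gaussian with $\mathbb E(X_i-X_j)^2\ge a^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge c_1a\sqrt{\log n}$.
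\item (\cite[Corollary~17]{meckes13}.) Let $F$ be a real function of finitely many independent Haar matrices in $\mathcal U(D)$ which is $a$-Lipschitz for the $\ell^2$-sum of the Frobenius metrics. Then $\mathbb P(F\ge\mathbb EF+t)\le\exp(-c_2Dt^2/a^2)$ for $t>0$.
\end{enumerate}

\begin{lemma}\label{lemCode}
There is a set $\mathcal C\subseteq\mathcal U(D)^k$ with $\frac1{30}D^2k\log k\le\log|\mathcal C|\le D^2k\log k$ such that $\prod_{t=1}^k|\tr(U_t^\dagger U_t')|\le e^{-1}$ for all distinct $\bU,\bU'\in\mathcal C$.
\end{lemma}

\begin{proof}
Let $n:=D/2$ and take $Z$ as in (a). The matrix $Z/(16\sqrt n)$ has norm at most $1/4$ with probability at least $1/2$. The density of $Z$ is at most $(2\pi)^{-n^2/2}$, and the Euclidean unit ball of $\mathbb R^{n^2}$ has volume at most $(2\pi e/n^2)^{n^2/2}$. So $Z/(16\sqrt n)$ lies in a given Frobenius ball of radius $\sqrt{2D/k}$ with probability at most $(32\sqrt{e/k})^{n^2}$. Consequently, a maximal $\sqrt{2D/k}$-separated set of real $n\times n$ matrices $X$ with $\|X\|\le1/4$ has at least $\frac12(\sqrt k/53)^{D^2/4}\ge k^{D^2/10}$ elements.

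Let $\mathcal A$ consist of the corresponding orthogonal matrices
\[
U_X:=\begin{pmatrix}X&(I-XX^\top)^{1/2}\\(I-X^\top X)^{1/2}&-X^\top\end{pmatrix}.
\]
For $X\ne X'$ we have $\|U_X-U_{X'}\|\le1$ and $\|U_X-U_{X'}\|_F^2\ge4D/k$. Therefore
\[
\tr(U_X^\top U_{X'})=1-\frac{\|U_X-U_{X'}\|_F^2}{2D}\in\Big[\frac12,\ 1-\frac2k\Big].
\]
At most $2^k|\mathcal A|^{k/2}$ elements of $\mathcal A^k$ agree with a given one in $k/2$ or more places. A greedy choice thus yields at least $(|\mathcal A|/4)^{k/2}\ge k^{D^2k/30}$ elements which pairwise differ in more than $k/2$ places. For two of them, the product of traces is at most $(1-2/k)^{k/2}\le e^{-1}$. Discard elements if necessary to get the upper bound on $|\mathcal C|$.
\end{proof}

An \emph{array} is a family $\Phi=(\Phi_{i,p})_{i\in[\ell_1],p\in[\ell_2]}$ of $D\times D$ matrices. Arrays form a real Hilbert space with $\langle\Phi,Y\rangle:=\re\sum_{i,p}\Tr(\Phi_{i,p}^\dagger Y_{i,p})$, and we denote its norm by $|\cdot|$. We use two special kinds of arrays. A \emph{word array} has the form
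\begin{equation}\label{eqWord}
Y_{i,p}=\alpha_i\,\Gamma_p\,U_{i,1}W_{p,1}U_{i,2}W_{p,2}\cdots U_{i,k}W_{p,k}
\end{equation}
with $\alpha_i\in\mathbb R$, $\Gamma_p\in\mathbb C^{D\times D}$ and $U_{i,t},W_{p,t}\in\mathcal U(D)$. Its \emph{cost} is $k$. A \emph{thin array} satisfies $\sum_p\operatorname{rank}Y_{i,p}\le k^3D$ for every $i$. Its cost is $k^7$.

\begin{proposition}\label{propArray}
Let $\Phi$ be an array and $\eta\in(0,1/2]$. There are word arrays and thin arrays, each of norm at most $|\Phi|$ and of total cost at most $C\ell_2\log(1/\eta)/\log k$, whose sum $Y$ satisfies $|\Phi-Y|\le\eta|\Phi|$.
\end{proposition}

\begin{proof}
It suffices to find, for each $\Phi\neq0$, one word array or thin array $Y$ with $|Y|\le|\Phi|$ and
\begin{equation}\label{eqGreedy}
|\Phi-Y|^2\le\exp\big(-c_3\operatorname{cost}(Y)\log k/\ell_2\big)\,|\Phi|^2 .
\end{equation}
Indeed, as in matching pursuit \cite{mallat93}, we then apply \eqref{eqGreedy} to the successive residuals until the norm is at most $\eta|\Phi|$. The last step costs at most $k^7\le\ell_2/\log k$.

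For each row $\Phi_i:=(\Phi_{i,p})_p$, list the singular values of all its matrices together. The terms of the singular value decompositions that belong to the $k^3D$ largest values form the \emph{head} of the row, and the other terms form its \emph{tail}. Head and tail are orthogonal. Call the row \emph{diffuse} if its tail carries at least half of $|\Phi_i|^2$.

If the diffuse rows carry at most half of $|\Phi|^2$, let $Y$ be the array of all heads. It is thin, and $|\Phi-Y|^2\le\frac34|\Phi|^2$, which gives \eqref{eqGreedy}. Assume from now on that the diffuse rows carry at least half of $|\Phi|^2$.

Let the $W_{p,t}$ be independent Haar matrices. Independently of them, let the real and imaginary parts of all entries of the $\Gamma_p$ be independent standard normal variables. For $\bU\in\mathcal C$, put $w_p(\bU):=U_1W_{p,1}\cdots U_kW_{p,k}$. We claim that every diffuse row satisfies
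\begin{equation}\label{eqSudakov}
\mathbb E\max_{\bU\in\mathcal C}X_i(\bU)\ge c_4D\sqrt{k\log k}\,|\Phi_i|,
\qquad X_i(\bU):=\re\sum_p\Tr\big(\Phi_{i,p}^\dagger\Gamma_pw_p(\bU)\big).
\end{equation}

To prove this, normalize $|\Phi_i|=1$. Let $(\Psi_p)_p$ be the tail, and put $P_p:=\Psi_p^\dagger\Psi_p$. Then $P_p\le\Phi_{i,p}^\dagger\Phi_{i,p}$ and $\|P_p\|\le(k^3D)^{-1}$. Moreover,
\[
\tau:=\sum_p\Tr P_p\in[1/2,1],\qquad\sum_p\|P_p\|_F^2\le(k^3D)^{-1}.
\]
For distinct $\bU,\bU'\in\mathcal C$, consider $F:=\re\sum_p\Tr(P_p\,w_p(\bU)^\dagger w_p(\bU'))$. Averaging successively over $W_{p,1},\dots,W_{p,k}$, with $\mathbb E[W^\dagger AW]=\tr(A)I$, gives
\[
\mathbb E\big[w_p(\bU)^\dagger w_p(\bU')\big]=\prod_{t=1}^k\tr(U_t^\dagger U_t')\,I .
\]
Hence $\mathbb EF\le\tau/e\le\tau/2-1/16$. Each $W_{p,t}$ occurs twice in $w_p(\bU)^\dagger w_p(\bU')$. By telescoping and the Cauchy--Schwarz inequality, $F$ is therefore Lipschitz with constant
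\[
2\sqrt k\Big(\sum_p\|P_p\|_F^2\Big)^{1/2}\le\frac2{k\sqrt D}.
\]
By (c), $\mathbb P(F>\tau/2)\le\exp(-c_5D^2k^2)$. There are at most $\exp(2D^2k\log k)$ pairs $\bU,\bU'$. So with probability at least $1/2$ we have $F\le\tau/2$ for all of them.

Conditionally on the $W_{p,t}$, the process $X_i$ is centered Gaussian. On the event just found, the variance of $X_i(\bU)-X_i(\bU')$ is
\[
\sum_p\big\|\Phi_{i,p}\big(w_p(\bU)-w_p(\bU')\big)^\dagger\big\|_F^2\ge2\tau-2F\ge\tfrac12 ,
\]
and (b) applies. Off this event, the conditional expectation of the maximum is nonnegative. This proves \eqref{eqSudakov}.

For each diffuse row, let $\bU_i$ maximize $X_i$ and put $Y_{i,p}:=|\Phi_i|\,\Gamma_pw_p(\bU_i)$. Set the other rows to zero. Then $Y$ is a word array which is almost surely nonzero, and
\[
\mathbb E\langle\Phi,Y\rangle\ge\tfrac12c_4D\sqrt{k\log k}\,|\Phi|^2,\qquad\mathbb E|Y|\le D\sqrt{2\ell_2}\,|\Phi| .
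\]
So some outcome satisfies $\langle\Phi,Y\rangle\ge c_6\sqrt{k\log k/\ell_2}\,|\Phi||Y|$ and $Y\neq0$. The orthogonal projection of $\Phi$ onto $\mathbb RY$ is a word array that satisfies \eqref{eqGreedy}.
\end{proof}

\subsection{Approximation in mean square}

We next pass from arrays to functions. The index $i$ will be read from one variable and the index $p$ from another, which is why $d\ge2$ is needed. Put
\[
\kappa(\eta):=\min\Big\{1,\frac{\log(1/\eta)}{\log k}\Big\}\quad\text{for }\eta\in(0,1/2],\qquad\kappa(0):=1 .
\]
Note that $\kappa(\eta)\ge1/\log_2k$.

\begin{proposition}\label{propBlock}
Let $j'\ne j$, $b'\in\{1,b\}$ and $y=(y_1,y_2):=(x_{j'},b'x_j)$. Let $G(y)$ be a trigonometric polynomial with spectrum in $[b^2]\times[b]$, whose values have at most $D$ rows and columns. For each $\eta\in[0,1/2]$, there is a polynomial $\widetilde G$ of the same format and with spectrum in the same set such that
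\[
\|G-\widetilde G\|_2\le\eta\|G\|_2,\qquad\widetilde G(y)\in\cR\big(D,\ b^3\kappa(\eta),\ k^{\mathcal O(1)}\|G\|_2\big).
\]
\end{proposition}

\begin{proof}
We may assume that $\|G\|_2=1$. Padding $G$ with zeros and cropping $\widetilde G$ afterwards, we may also assume that the format is $D\times D$ with $D$ even.

First consider any matrix polynomial $F(y)$ whose coefficients have norm at most $k^{\mathcal O(1)}$ and whose spectrum lies in a rectangle of $n$ lattice points inside $[-b^2,2b^2]\times[-b,2b]$. Enumerate this rectangle along lines in the first direction. There are $\mathcal O(b)$ steps in the second direction, each of length $b'\le b$ as a frequency of $\bx$. So Lemma~\ref{lemRules}(iii) gives
\begin{equation}\label{eqRectangle}
F(y)\in\cR(D,n+b^2,k^{\mathcal O(1)}).
\end{equation}
If $\eta\le1/k$, we can therefore take $\widetilde G:=G$. Assume that $\eta>1/k$.

\emph{Step 1: definition of $\widetilde G$.} The uniform grid with $b^2\times b$ points on the torus is the union of $k^2$ translates of the uniform grid with $\ell_1\times\ell_2$ points. The values of $G$ on each translate form an array, which we approximate by Proposition~\ref{propArray}. This yields a matrix $Y_\xi$ for each grid point $\xi$. Let $\widetilde G$ be the polynomial with spectrum in $[b^2]\times[b]$ that interpolates these matrices. The discrete Parseval identity gives $\|G-\widetilde G\|_2\le\eta$.

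\emph{Step 2: a program near one translate.} Fix one translate, with points $\xi_{i,p}$ and approximating array $Y$. The \emph{cell} $(i,p)$ consists of those $y$ whose $u$-th coordinate is within $k^{-1/2}/\ell_u$ of that of $\xi_{i,p}$ modulo $2\pi$, for $u=1,2$. Let $\mathcal X$ be the set of $\bx$ for which $y$ lies in a cell. The cells are disjoint, so we can view arrays as functions on $\mathcal X$. We show that
\begin{equation}\label{eqLocal}
Y\in\cR\big(D,\ \ell_1\ell_2\kappa(\eta),\ k^{\mathcal O(1)}\big)\quad\text{on }\mathcal X .
\end{equation}

Call an array a \emph{table} if it depends only on $i$ or only on $p$. To implement tables, let $\ell\in\{\ell_1,\ell_2\}$ and $\phi(t):=|\ell^{-1}\sum_{\nu\in[\ell]}e^{\ii\nu t}|^2$. Then $\sum_{a\in[\ell]}\phi(t-2\pi a/\ell)=1$ and $1-\phi(t)\le\ell^2t^2$. With $r:=2R+2$, put
\[
\chi:=\sum_{u=r}^{2r-1}\binom{2r-1}u\phi^u(1-\phi)^{2r-1-u}.
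\]
This nonnegative trigonometric polynomial has degree at most $C\ell$. The number $\chi(t-2\pi a/\ell)$ is the probability that $a$ has the majority among $2r-1$ independent samples from the distribution $(\phi(t-2\pi a/\ell))_a$. Hence
\[
\sum_{a\in[\ell]}\chi(t-2\pi a/\ell)\le1,\qquad1-\chi(t)\le(4/k)^r\quad\text{for }|t|\le k^{-1/2}/\ell .
\]
For contractions $A_a$, the polynomial $\sum_a\chi(t-2\pi a/\ell)A_a$ is therefore a contraction everywhere, and it is within $2(4/k)^r$ of $A_a$ when $|t-2\pi a/\ell|\le k^{-1/2}/\ell$. Now use Lemma~\ref{lemUni} and $b'\ell_2\le\ell_1$. Every table $A$ of contractions satisfies
\[
\|A-[V]\|\le\zeta:=2(4/k)^r\quad\text{on }\mathcal X
\]
for a program $V$ of dimension $2D$ and length $C\ell_1$.

Tables of unitary matrices can be multiplied without increasing the dimension (compare \cite{vasconcelos25}). Let $E:\mathbb C^D\to\mathbb C^{2D}$ be the inclusion. If $A$ is unitary and $z$ is a unit vector, then on $\mathcal X$,
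\[
\|VEz-EAz\|^2=2-2\re\langle[V]z,Az\rangle\le2\zeta .
\]
By telescoping, the product of the programs of the $2k$ unitary tables in \eqref{eqWord} has an upper left block within $2k\sqrt{2\zeta}\le C\delta$ of the product of these tables. The tables $\alpha_iI$ and $\Gamma_p$ are included by Lemma~\ref{lemRules}(i). Since $\max_i|\alpha_i|\max_p\|\Gamma_p\|$ is at most the norm of the array, every word array $Y'$ lies in $\cR(D,k\ell_1,|Y'|)$ on $\mathcal X$.

Now let $Y'$ be thin, and identify $p$ with a pair $(p',p'')\in[k^4]^2$. Split the singular value decompositions in each row into $k^3$ batches of at most $D$ terms. Suppose that a batch of row $i$ has the terms $\varsigma_\nu u_\nu v_\nu^\dagger$ at the positions $(p_\nu',p_\nu'')$. With the standard basis $(e_\nu)$ of $\mathbb C^D$, put
\[
A_{i,a}:=\sum_{\nu:\,p'_\nu=a}\varsigma_\nu u_\nu e_\nu^\dagger,\qquad B_{i,a}:=\sum_{\nu:\,p''_\nu=a}e_\nu v_\nu^\dagger .
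\]
At the position $(p',p'')$, the batch equals $A_{i,p'}B_{i,p''}$. We have $\|A_{i,a}\|\le|Y'|$. Also $\|B_{i,a}\|\le k^2$, because the $v_\nu$ at any one position are orthonormal. The array $A_{i,p'}=\sum_a\mathbf 1_{\{p'=a\}}A_{i,a}$ is a sum of $k^4$ products of two tables, and so is $B_{i,p''}$. Summing over the batches with Lemma~\ref{lemRules}, we get $Y'\in\cR(D,k^7\ell_1,k^{\mathcal O(1)}|Y'|)$ on $\mathcal X$.

For both kinds of arrays, the length is $\ell_1$ times the cost. The array $Y$ is a sum of $k^{\mathcal O(1)}$ such arrays, of norm at most $k^{\mathcal O(1)}$ and of total cost at most $C\ell_2\kappa(\eta)$. Hence Lemma~\ref{lemRules}(iii) proves \eqref{eqLocal}.

\emph{Step 3: a program for all inputs.} Put $\gamma:=k^{-1/4}$. Choose a smooth function $\psi:\mathbb R\to[0,1]$ which equals $1$ on $[0,1]$, vanishes outside $[-\gamma,1+\gamma]$, and satisfies $\|\psi^{(4R)}\|_\infty\le C\gamma^{-4R}$. Let
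\[
\Theta_n(t):=\frac1n\sum_{\nu\in\mathbb Z}\psi(\nu/n)e^{\ii\nu t},\qquad\Theta(y):=\Theta_{b^2}(y_1)\Theta_b(y_2).
\]
Summation by parts gives $|\Theta_n(t)|\le C\min\{1,(\gamma n|t|)^{-4R}\}$ for $|t|\le\pi$. If $n=k\ell_u$ and $|t|\ge k^{-1/2}/\ell_u$, then $\gamma n|t|\ge k^{1/4}$. So $|\Theta(y-\xi_{i,p})|\le C\delta$ outside the cell $(i,p)$.

Let $\lambda[V]$ be the function provided by \eqref{eqLocal}. It is defined on all of $\mathbb R^d$ and bounded there by $\lambda\le k^{\mathcal O(1)}$. Therefore
\[
\big\|\Theta(y-\xi_{i,p})\big(\lambda[V](\bx)-Y_{i,p}\big)\big\|\le k^{\mathcal O(1)}\delta\qquad\text{for all }\bx\in\mathbb R^d,
\]
since the second factor is small inside the cell and the first is small outside it. It follows that $\sum_{i,p}\Theta(y-\xi_{i,p})Y_{i,p}$ is within $k^{\mathcal O(1)}\delta$ of $\lambda[V]\sum_{i,p}\Theta(y-\xi_{i,p})$. The last sum is the product of a polynomial in $x_{j'}$ and a polynomial in $x_j$, each of degree at most $2b^2$ and bounded by $k^{\mathcal O(1)}$. We apply Lemmas~\ref{lemUni} and~\ref{lemRules} and add over the $k^2$ translates. As $b^2\le\ell_1\ell_2\kappa(\eta)$ and $k^2\ell_1\ell_2=b^3$, this gives
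\[
G^+(y):=\sum_\xi\Theta(y-\xi)Y_\xi\in\cR\big(D,\ b^3\kappa(\eta),\ k^{\mathcal O(1)}\big).
\]
The Fourier coefficients of $G^+$ and $\widetilde G$ agree on $[b^2]\times[b]$. So the spectrum of $G^+-\widetilde G$ lies in four disjoint rectangles with $\mathcal O(\gamma b^3)$ points each. We subtract these four parts using \eqref{eqRectangle} and $\gamma\le\kappa(\eta)$.
\end{proof}

Assume now that all $M_j\ge b^3$, and write the coordinates of each frequency in base $b$. A \emph{digit} is a pair $\iota=(j,t)$ with $1\le b^t<M_j$. Its range is $b_\iota:=\min\{b,M_j/b^t\}$, and its variable is $y_\iota:=b^tx_j$. The number $J$ of digits is at most $d+\log m/\log b\le C$.

Let $\cP_\iota$ be the space of polynomials in $y_\iota$ with spectrum in $[b_\iota]$. Then $\cP=\bigotimes_\iota\cP_\iota$. Regarding the $y_\iota$ as independent variables preserves the norm $\|\cdot\|_2$ and can only increase the norm $\|\cdot\|_\infty$. For a subspace $E\subseteq\cP_\iota$, let $\cP(E)$ be the tensor product in which the factor $\cP_\iota$ is replaced by $E$.

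\begin{proposition}\label{propL2}
Let all $M_j\ge b^3$, and let $E\subseteq\cP_\iota$ have dimension at most $\rho b_\iota$, where $\rho\in(0,1]$. For all $g\in\cP(E)$, $\eta\in[0,1/2]$ and $D\ge1$, there is $\widetilde g\in\cP$ such that
\[
\|g-\widetilde g\|_2\le\eta\|g\|_2,\qquad\widetilde g\in\cS\big(D,\ \rho m\kappa(\eta)+b^2N_*,\ k^{\mathcal O(1)}\sqrt m\,\|g\|_2\big).
\]
\end{proposition}

\begin{proof}
We may assume that $E\ne\{0\}$ and that $D$ is a power of two. Enlarge $E$ so that its dimension $r$ is a power of two with $r\le2\rho b_\iota$. Split an orthonormal basis $(\phi_\nu)$ of $E$ into $r/r_0$ groups of size $r_0:=\min\{r,D\}$.

Write $\iota=(j,t)$ and fix $j'\ne j$. Reserve the digits $(j',0)$ and $(j',1)$. If $t=0$, also reserve $(j,1)$ and put $b':=b$; otherwise reserve $(j,0)$ and put $b':=1$. The reserved digits generate exactly the frequencies of Proposition~\ref{propBlock}. Call a bit \emph{free} if it belongs neither to $\iota$ nor to a reserved digit.

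As in Lemma~\ref{lemLinear}, remove up to $\log_2(D/r_0)$ row bits and then up to $\log_2D$ column bits, always taking the largest remaining free bit of some variable. Let $A$, $A'$ and $\cB$ be the sets of subset sums of the row bits, the column bits and the remaining free bits. Then
\[
|\cB|=\max\Big\{1,\frac{mr_0}{b^3b_\iota D^2}\Big\},
\]
and $g$ is the sum, over the groups, of the functions
\begin{equation}\label{eqGroup}
u(\bx)\Big(\sum_{\bn\in\cB}e^{\ii\bn^\top\bx}G_\bn(x_{j'},b'x_j)\Big)v(\bx).
\end{equation}
Here the row $u$ has the entries $\phi_\nu(y_\iota)e^{\ii\mathbf a^\top\bx}$, with $\nu$ in the group and $\mathbf a\in A$. The column $v$ has the entries $e^{\ii\mathbf a^\top\bx}$ with $\mathbf a\in A'$. The matrix polynomials $G_\bn$ depend on the group. The entries of their Fourier coefficients are the coordinates of $g$ in an orthonormal basis of $\cP(E)$. Replacing each $G_\bn$ by the polynomial from Proposition~\ref{propBlock} thus gives $\widetilde g\in\cP$ with $\|g-\widetilde g\|_2\le\eta\|g\|_2$.

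Since $|\phi_\nu|\le\sqrt b$, the row $u$ is the product of a univariate polynomial row of norm at most $(br_0|A|)^{1/2}$ and a diagonal matrix of monomials. Hence
\[
u\in\cR\big(D,N_*,(br_0|A|)^{1/2}\big),\qquad v\in\cR\big(D,N_*,|A'|^{1/2}\big).
\]
Next, $\cB=\{ab^2\mathbf e_{j'}:a\in[n]\}+\cB'$ for some $n$ and some set $\cB'$ of frequencies in the other variables. Only two digits of these variables were withheld. So $\cB'$ lies in a box with a corner at the origin and at most $b^2|\cB'|$ points. Traverse this box by unit steps, and at each point of $\cB'$ go out and back in the direction $\mathbf e_{j'}$. This walk visits all of $\cB$ and has length at most $3b^2|\cB|\le Cb^3\kappa(\eta)|\cB|$.

By Lemma~\ref{lemRules}, the approximation of \eqref{eqGroup} therefore needs length $C(N_*+|\cB|b^3\kappa(\eta))$. We add the groups by Lemma~\ref{lemRules}(iii). The total length is at most a constant times
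\[
\frac r{r_0}(N_*+b^3)+\frac r{b_\iota}\frac{m\kappa(\eta)}{D^2}\le C\Big(N_*+\frac{b^2N_*+\rho m\kappa(\eta)}{D^2}\Big),
\]
where we used $b^3\le4N_*$ and $r/r_0\le1+b^2/D^2$. By the Cauchy--Schwarz inequality over the $(r/r_0)|\cB|$ polynomials $G_\bn$, the scale is at most $k^{\mathcal O(1)}(r|A||A'||\cB|)^{1/2}\|g\|_2\le k^{\mathcal O(1)}\sqrt m\,\|g\|_2$.
\end{proof}

\subsection{Approximation in the supremum norm}

We use the theorem of Kashin \cite{kashin77} and Garnaev and Gluskin \cite{garnaev84} in the following weakened, complexified form. For $1\le r\le n$, there is a subspace $F\subseteq\mathbb C^n$ of codimension less than $r$ such that
\begin{equation}\label{eqKashin}
\|\phi\|_2\le C_0\,\frac nr\,\|\phi\|_1\qquad\text{for all }\phi\in F .
\end{equation}
Here $C_0$ is absolute, and both norms refer to the normalized counting measure. The case $r=1$ is trivial. The passage to tensor products in the next proof follows Indyk and Szarek \cite{indyk10}.

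\begin{lemma}\label{lemKashin}
For $\rho\in(0,1]$, there are subspaces $E_\iota\subseteq\cP_\iota$ with $\dim E_\iota\le\rho b_\iota$ such that every $g\in\cP$ can be written as
\[
g=h+\sum_\iota g_\iota,\qquad g_\iota\in\cP(E_\iota),\qquad\|h\|_\infty\le B(\rho)\|g\|_2,\qquad\|g_\iota\|_2\le2B(\rho)\|g\|_2 .
\]
Here $B(\rho):=(C_1/\rho)^{2J}$ with an absolute constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Treat the $y_\iota$ as independent variables. Sampling on the uniform grid with $b_\iota$ points identifies $\cP_\iota$ isometrically with $\mathbb C^{b_\iota}$. Take $F_\iota$ from \eqref{eqKashin} with $r_\iota:=\lceil\rho b_\iota/3\rceil$.

Suppose that $\|\cdot\|_2\le a\|\cdot\|_1$ on $F$ and $\|\cdot\|_2\le a'\|\cdot\|_1$ on $F'$. For $\phi(y,y')\in F\otimes F'$, Minkowski's inequality gives
\[
\|\phi\|_2\le a\big\|\|\phi\|_{L^1(y)}\big\|_{L^2(y')}\le a\big\|\|\phi\|_{L^2(y')}\big\|_{L^1(y)}\le aa'\|\phi\|_1 .
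\]
Thus $\|\cdot\|_2\le(3C_0/\rho)^J\|\cdot\|_1$ on $\bigotimes_\iota F_\iota$. This space is the orthogonal complement of $\sum_\iota\cP(F_\iota^\perp)$. By the duality of $L^1$ and $L^\infty$ on the product grid, there is $h_0\in\cP$ with $g-h_0\in\sum_\iota\cP(F_\iota^\perp)$ and $|h_0|\le(3C_0/\rho)^J\|g\|_2$ on the grid.

It remains to control the values between the grid points. Fix $\iota$, and write $n:=b_\iota$ and $r:=r_\iota$. Let $\Psi_\iota:\cP_\iota\to\cP_\iota$ be convolution, with respect to the normalized counting measure of the grid, with the kernel
\[
\frac1r\Big(\sum_{\nu\in[r]}e^{\ii\nu y}\Big)\Big(\sum_{\nu\in[n-r+1]}e^{\ii\nu y}\Big).
\]
By the Cauchy--Schwarz inequality and the discrete Parseval identity, $\|\Psi_\iota\phi\|_\infty$ is at most $\sqrt{n/r}\le\sqrt{3/\rho}$ times the maximum of $|\phi|$ on the grid. Moreover, $\Psi_\iota$ is a Fourier multiplier that equals $1$ on $\{r-1,\dots,n-r\}$. So $I-\Psi_\iota$ has rank at most $2(r-1)$.

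Let $E_\iota$ be the sum of $F_\iota^\perp$ and the range of $I-\Psi_\iota$. Its dimension is at most $3(r_\iota-1)\le\rho b_\iota$. The polynomial $h:=(\bigotimes_\iota\Psi_\iota)h_0$ satisfies the stated bound, and telescoping shows that $g-h\in\sum_\iota\cP(E_\iota)$. Finally, the orthogonal projections $\Pi_\iota$ onto the spaces $\cP(E_\iota)$ commute. Order the digits and put $g_\iota:=\Pi_\iota\prod_{\iota'<\iota}(I-\Pi_{\iota'})(g-h)$.
\end{proof}

\begin{proposition}\label{propSup}
Assume that $\min_jN_j\ge\fn^\beta$. Let $g$ have degree less than $\bN'$, where $N_j'\le N_j$, and put $\fn':=\prod_jN_j'$. For all $\eta\in(0,1/2]$ and $D\ge1$, there is a function $\widetilde g$ such that
\[
\|g-\widetilde g\|_\infty\le\eta\|g\|_2,\qquad
\widetilde g\in\cS\Big(D,\ \frac{\fn'\log(1/\eta)}{\log\fn}+\frac\fn{\log^4\fn},\ k^{\mathcal O(1)}\sqrt{\fn'}\,\|g\|_2\Big).
\]
\end{proposition}

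\begin{proof}
Let $M_j$ be the power of two in $[2N_j',4N_j')$. Multiplication by a monomial, which can be undone with length $CN_*$, moves $g$ into $\cP$. We normalize $\|g\|_2=1$. If $m\le\fn/\log^4\fn$, Lemma~\ref{lemLinear} applies with $\widetilde g:=g$. Otherwise $M_j\ge N_j/(4^d\log^4\fn)\ge b^3$ for all $j$.

We use rounds $t=0,\dots,t_*$, where $t_*:=\lceil\log_2\log\fn\rceil$. Put $B_t:=B(2^{-t})$ and
\[
\eta_0:=\frac\eta{2B_1},\qquad\eta_t:=\frac1{4JB_{t+1}}\quad(0<t<t_*),\qquad\eta_{t_*}:=0 .
\]
Round $0$ produces one summand of $\widetilde g$, and each later round produces $J$ summands. To each summand of round $t$ we assign the number $S_t:=2^{-t}m\kappa(\eta_t)+b^2N_*$. Lemma~\ref{lemAllocate} fixes in advance a dimension parameter for each summand, and Proposition~\ref{propL2} is always applied with that parameter.

In round $0$, apply Proposition~\ref{propL2} to $g$ with $\rho=1$ and accuracy $\eta_0$. The residual $g_1\in\cP$ satisfies the case $t=1$ of
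\begin{equation}\label{eqInvariant}
\|g_t\|_2\le\eta2^{-t}/B_t .
\end{equation}
In round $t\ge1$, decompose $g_t=h_t+\sum_\iota g_{t,\iota}$ by Lemma~\ref{lemKashin} with $\rho=2^{-t}$. By \eqref{eqInvariant}, we have $\|h_t\|_\infty\le\eta2^{-t}$ and $\|g_{t,\iota}\|_2\le2\eta2^{-t}$. Approximate each $g_{t,\iota}$ by Proposition~\ref{propL2} with accuracy $\eta_t$, and let $g_{t+1}\in\cP$ be the sum of the $J$ residuals. Then \eqref{eqInvariant} holds for $t+1$, and $g_{t_*+1}=0$. The sum $\widetilde g$ of all approximants satisfies $g-\widetilde g=\sum_{t=1}^{t_*}h_t$. Hence $\|g-\widetilde g\|_\infty\le\eta$.

For the cost, note that
\[
\kappa(\eta_0)\le\frac{C\log(1/\eta)}{\log\fn},\qquad\kappa(\eta_t)\le\frac{Ct}{\log\fn}\quad(0<t<t_*),\qquad2^{-t_*}\le\frac1{\log\fn}.
\]
Also $N_*\le\fn^{1-\beta}$, so that $b^2N_*\le\fn^{1-\beta/2}$. There are at most $C\log\log\fn$ summands. The number $S$ of Lemma~\ref{lemAllocate} is therefore at most $Cm\log(1/\eta)/\log\fn+\fn/\log^4\fn$. The norms $\|\cdot\|_2$ of the approximated functions add up to at most $1+J$, which gives the bound on the scale.
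\end{proof}

\subsection{Error bound by quantum neural network}

Lower frequencies must be approximated with higher relative accuracy, but there are fewer of them.

\begin{proposition}\label{propLevels}
Assume that $\min_jN_j\ge\fn^\beta$, and let $a\ge0$ be a constant and $\epsilon\ge0$. For $0\le l<l_*$, let $g_l$ have degree less than $\bN^{(l)}$, where $N^{(l)}_j\le N_j$. Suppose that
\[
\fn_l:=\prod_jN_j^{(l)}\le C2^{-l}\fn,\qquad\|g_l\|_\infty\le C2^{al}\epsilon .
\]
Then for each $D\ge1$ there is a function $\widetilde g$ such that
\[
\Big\|\sum_lg_l-\widetilde g\Big\|_\infty\le C\epsilon,\qquad\widetilde g\in\cS\Big(D,\ \frac\fn{\log\fn},\ k^{\mathcal O(1)}\sum_l\sqrt{\fn_l}\,\|g_l\|_\infty\Big).
\]
\end{proposition}

\begin{proof}
Since $\fn_l\ge1$, we have $l_*\le C\log\fn$. Put $S_l:=(l+1)2^{-l}\fn/\log\fn+\fn/\log^4\fn$. Then $(\sum_l\sqrt{S_l})^2+l_*^3N_*\le C\fn/\log\fn$. Apply Proposition~\ref{propSup} to each $g_l$, with accuracy $2^{-(a+1)l-1}$ and with the dimension parameter given by Lemma~\ref{lemAllocate}, and add the results.
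\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmJackson}]
Put $\epsilon:=\Omega(\bN)$ and $a:=1+\max_jK_j$. Let $\cT_{\mathbf 1}$ be the best constant approximation of $f$. For $n\in\mathbb N$ we have $\omega_j(\cdot,nt)\le n\,\omega_j(\cdot,t)$. So Proposition~\ref{propJackson} gives
\begin{equation}\label{eqMu}
\mu:=\|f-\cT_{\mathbf 1}\|_\infty\le\min\{\|f\|_\infty,\ C\fn^a\epsilon\}.
\end{equation}
Choose $\theta$ so small that $k$ and the factor $k^{\mathcal O(1)}$ in Proposition~\ref{propLevels} are at most $\fn^\vartheta$. Then choose $R\ge(a+2)/\theta$. If $\fn$ is bounded by a constant, \eqref{eqMu} shows that the constant $\cT_{\mathbf 1}$ satisfies \eqref{eqJackson}. We may thus assume that $\fn$ is large.

Let $N_j^{(l)}:=\lceil2^{-l}N_j\rceil$, and let $l_*$ be the first index at which all these numbers equal $1$. For $l<l_*$, put $g_l:=\cT_{\bN^{(l)}}-\cT_{\bN^{(l+1)}}$. Then $\sum_lg_l=\cT_\bN-\cT_{\mathbf 1}$ and
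\[
\fn_l\le\fn\,\frac{\lceil2^{-l}N_*\rceil}{N_*}\le2^{1-l}\fn,\qquad\|g_l\|_\infty\le\min\{2\mu,\ C2^{al}\epsilon\},
\]
where we used $\Omega(\bN^{(l)})\le2^{al}\epsilon$. By Proposition~\ref{propLevels}, for each $D\ge1$ there is
\begin{equation}\label{eqFinal}
\widetilde g\in\cS\big(D,\ \fn/\log\fn,\ \fn^{1/2+\vartheta}\mu\big)\qquad\text{with}\qquad\|f-\cT_{\mathbf 1}-\widetilde g\|_\infty\le C\epsilon .
\end{equation}
The program for $\widetilde g$ has error at most $C\fn^{1/2+\vartheta}\mu\delta$, which is at most $C\epsilon$ by \eqref{eqMu} and the choice of $R$. We add the constant $\cT_{\mathbf 1}$ without further error by Lemma~\ref{lemRules}(ii). This gives a program $V$ and a scale $c\le C\fn^{1/2+\vartheta}\|f\|_\infty$ with $\|f-c[V]\|_\infty\le C\epsilon$. For a constant $C_2$ independent of $D$, the program has dimension at most $C_2D$ and length at most
\begin{equation}\label{eqLength}
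C_2\Big(N_*+\frac\fn{D^2\log\fn}\Big).
\end{equation}

Take $D:=2^{q-1}/C_2$. If the constant in \eqref{eqBudget} is large enough, then $D\ge1$ and \eqref{eqLength} is at most $L/2$. For the second term of \eqref{eqLength}, this follows from the third condition in \eqref{eqBudget} when $L\le\fn$, and from the first condition when $L>\fn$. Lemma~\ref{lemCompile} now gives the required QNN.

For the last assertion, take $\widetilde g:=\cT_\bN-\cT_{\mathbf 1}$. After a shift of the spectrum, Lemma~\ref{lemLinear} gives \eqref{eqFinal} with $\fn$ in place of $\fn/\log\fn$, for arbitrary $\bN$. The length becomes $C_2(N_*+\fn/D^2)$, and we conclude in the same way.
\end{proof}

\section{Proof of Theorem~\ref{thmSharp}}\label{secProof2}

For $\epsilon\in(0,1]$, put $\bN(\epsilon):=(\lceil\epsilon^{-1/s_j}\rceil)_{j=1}^d$. The product of its entries lies between $\epsilon^{-\sigma}$ and $2^d\epsilon^{-\sigma}$. For $f\in\mathcal H^\bs$ we have $\Omega(\bN(\epsilon))\le d\epsilon$.

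\subsection{Lower bound}

We combine the degree bound for circuit outputs (see, e.g., \cite[Proposition~4]{jing26}) with a count of sign patterns, as in the pseudo-dimension argument of \cite{zhao24}. We use Warren's theorem \cite{warren68}: for $n\ge P$, any $n$ real polynomials of degree at most $\Delta$ in $P$ variables take at most $(4e\Delta n/P)^P$ sign patterns in $\{\pm1\}^n$.

\begin{proposition}\label{propLower}
For all $q\ge1$ and $L\ge2$, we have $E_\bs(q,L)\ge C^{-1}\max\{L^{-s_*},(4^qL\log L)^{-1/\sigma}\}$.
\end{proposition}

\begin{proof}
Choose $j$ with $s_j=s_*$, and let $n:=L+1$. The function $f:=\frac12n^{-s_*}\cos(nx_j)$ belongs to $\mathcal H^\bs$. As a function of $x_j$, every output $f_U$ is a linear combination of the $e^{\ii\nu x_j/2}$ with integers $|\nu|\le L$. It is therefore orthogonal to $e^{\ii nx_j}$ on $[0,4\pi]$. Hence $\|f-cf_U\|_\infty\ge\frac14n^{-s_*}$, which is the first bound.

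For the second bound, let $\bN:=\bN(\epsilon)$. Fix a smooth function $\varphi$ with support in $(-\pi,\pi)$ and $\varphi(0)=1$. For signs $\xi_{\mathbf a}$ indexed by $\mathbf a\in\prod_j[N_j]$ and extended periodically, put
\[
f_\xi(\bx):=c_0\epsilon\sum_{\mathbf a\in\mathbb Z^d}\xi_{\mathbf a}\prod_{j=1}^d\varphi(N_jx_j-2\pi a_j).
\]
The summands have disjoint supports, so
\[
\omega_j(\partial_j^{K_j}f_\xi,t)\le Cc_0\epsilon N_j^{K_j}\min\{1,N_jt\}\le Cc_0t^{\alpha_j}.
\]
Thus $f_\xi\in\mathcal H^\bs$ for a small constant $c_0>0$.

Suppose that $E_\bs(q,L)<c_0\epsilon$. Then the functions $\re(cf_U)$ take all $2^\fn$ sign patterns on the $\fn$ points $(2\pi a_j/N_j)_j$. There are at most $(d+1)^L$ sequences of uploads. Fix one, and absorb $c$ into $V_0$. At each point, $\re(cf_U)$ is then a polynomial of degree at most $L+1$ in the real and imaginary parts of the entries of the $V_l$, of which there are at most $P:=2\cdot4^q(L+1)$. By Warren's theorem, either $\fn<P$ or
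\[
2^\fn\le(d+1)^L\big(4e(L+1)\fn/P\big)^P .
\]
In the second case, $z:=\fn/P$ satisfies $2^z\le CLz$, and hence $z\le C\log L$. In both cases, $\epsilon^{-\sigma}\le\fn\le C_34^qL\log L$ for a constant $C_3\ge1$. This fails for $\epsilon:=(2C_34^qL\log L)^{-1/\sigma}$. So $E_\bs(q,L)\ge c_0\epsilon$ for this value of $\epsilon$.
\end{proof}

\subsection{Error bound by quantum neural network}

To fix the factor $c$, we use the scalar case of uniform singular value amplification.

\begin{proposition}[{\cite[Theorem~30]{gilyen19}}]\label{propAmplify}
Let $\gamma>1$ and $\zeta,\epsilon\in(0,1/2)$. There is a circuit with one additional qubit and $\mathcal O(\gamma\zeta^{-1}\log(\gamma/\epsilon))$ calls to a unitary matrix $V$ and its adjoint, whose other gates do not depend on $V$, with the following property. Whenever the upper left entry $[V]$ satisfies $\gamma|[V]|\le1-\zeta$, the upper left entry of the circuit is within $\epsilon$ of $\gamma[V]$.
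\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thmSharp}]
The lower bound is Proposition~\ref{propLower}. For the upper bounds, let $f\in\mathcal H^\bs$ and
\[
\epsilon:=C_4\big(L^{-s_*}+(4^qL\log L)^{-1/\sigma}\big)
\]
with a large constant $C_4$. A network with output zero has error at most $1$, so we may assume that $\epsilon$ is smaller than any given constant. Put $\bN:=\bN(\epsilon)$. Then $\min_jN_j\ge\fn^\beta$ with $\beta:=(2\sigma\max_js_j)^{-1}$, and
\[
N_*\le2C_4^{-1/s_*}L,\qquad\fn\le2^dC_4^{-\sigma}\,4^qL\log L .
\]
Hence \eqref{eqBudget} holds if $C_4$ and $q_0$ are large enough, and Theorem~\ref{thmJackson} proves (i).

For (ii), let $\sigma<2$ and $c>1$, and put $c':=(1+c)/2$. We use the conventions of Section~\ref{secProof1}. The number $\theta$ is chosen below, and $R$ is then taken so large that $\fn\delta\le C\epsilon$. Let $\epsilon_l:=2^{l/\sigma}\epsilon$, and let $l_*$ be the first index with $\epsilon_{l_*}^{-\sigma}\le N_*^{1/4}$. Then $l_*\ge1$ and $\epsilon_{l_*}^{-\sigma}>N_*^{1/4}/2\ge1$. Put $\bN^{(l)}:=\bN(\epsilon_l)$ for $l\le l_*$. We treat the high and the low frequencies separately.

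For $l<l_*$, the polynomials $g_l:=\cT_{\bN^{(l)}}-\cT_{\bN^{(l+1)}}$ satisfy $\|g_l\|_\infty\le C\epsilon_l$, and $\fn_l\le2^d\epsilon_l^{-\sigma}\le2^{d-l}\fn$. By Proposition~\ref{propLevels}, their sum is within $C\epsilon$ of a function $\lambda_1[V_1]$. Here $V_1$ is a program of dimension at most $CD$ whose length is of the order \eqref{eqLength}, and
\[
\lambda_1\le k^{\mathcal O(1)}\sum_{l<l_*}\epsilon_l^{1-\sigma/2}\le k^{\mathcal O(1)}N_*^{-(2-\sigma)/(8\sigma)} .
\]
Since $N_*\ge\fn^{1/d}$, we can choose $\theta$ so small that the right-hand side tends to zero with $\epsilon$. In particular, $\lambda_1\le c-c'$.

The remaining polynomial $\cT:=\cT_{\bN^{(l_*)}}$ satisfies $\|\cT\|_\infty\le1+C\epsilon_{l_*}$. Its spectrum lies in a box around the origin with at most $CN_*^{1/4}$ points. Enumerate this box by unit steps and apply Lemma~\ref{lemRules}(iii) to the coefficients. This gives $\cT\in\cR(1,N_*^{1/4},kN_*^{1/8})$, so $\cT$ is within $C\epsilon$ of a corresponding function $\lambda_0[V_0]$. For small $\epsilon$ we have $\lambda_0|[V_0]|\le(1-\zeta)c'$, where $\zeta\in(0,1/2)$ depends only on $c$.

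If $\lambda_0>c'$, apply Proposition~\ref{propAmplify} with $\gamma:=\lambda_0/c'$. This replaces $V_0$ by a program of bounded dimension and of length at most
\[
CN_*^{1/4}\cdot kN_*^{1/8}\log\fn\le CN_*,
\]
and it replaces $\lambda_0$ by $c'$, at the price of an additional error $c'\epsilon$. So we may assume that $\lambda_0\le c'$.

Finally, let $V_2$ be the Pauli gate $X$, so that $[V_2]=0$, and put $\lambda_2:=c-\lambda_0-\lambda_1\ge0$. By Lemma~\ref{lemRules}(ii), we have $\sum_{t=0}^2\lambda_t[V_t]=c[V]$ for a program $V$ of dimension at most $CD$ whose length is of the order \eqref{eqLength}. It satisfies $\|f-c[V]\|_\infty\le C\epsilon$. We choose $D$ and apply Lemma~\ref{lemCompile} as in the proof of Theorem~\ref{thmJackson}.
\end{proof}

\end{document}
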